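# The Complexity of SAT Inside a Weisfeiler-Leman Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing Graph Neural Network (GNN) sees a Boolean formula only through its Weisfeiler-Leman (WL) colors. We say that two formulas have the same *type* if their colors occur in the same proportions, and we ask how hard SAT remains once the type is fixed. Our main result answers this for every type: satisfiability is constant, L-complete or NP-complete. The last case occurs exactly when the type contains an unsatisfiable formula that unit propagation followed by 2-SAT fails to refute. The lifts of any single such formula already form an NP-hard family, which generalizes the complexity jump of Kratochvíl, Savický and Tuza. We then show that the classification cannot be made effective. Whether the type of a given formula contains a satisfiable formula can be decided in linear time, but whether it contains an unsatisfiable one is undecidable.

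## 1 Introduction

Learned SAT solvers such as NeuroSAT (Selsam et al., 2019) pass messages on a graph of literals and clauses. Their output depends only on the colors that the Weisfeiler-Leman algorithm assigns to this graph (Xu et al., 2019; Morris et al., 2019). Peltonen & Wattenhofer (2026) studied what this restriction means for satisfiability. One of their examples is *3-regular SAT*, where clauses have three literals and literals have three occurrences. All such formulas of a given size look alike to WL, and the problem is nevertheless NP-complete.

The 3-regular formulas are the formulas with one particular pattern of colors, which we call a *type*. Every formula has a type, and a GNN can learn nothing about its input beyond the type and the size. The rest of the problem is hidden from it. This suggests a question: *How hard is satisfiability once the WL colors are known?*

One might expect many different answers. A type can have arbitrarily many colors, and it prescribes exactly which colors of literals meet in which colors of clauses. In Schaefer's classification, which restricts the constraints instead, there are problems complete for L, NL, ⊕L, P and NP (Schaefer, 1978; Allender et al., 2009).

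Our main result is that there are only three answers. On every type, satisfiability is constant, L-complete or NP-complete (Theorem 6.2). The hard case has a simple cause. Call an unsatisfiable formula a *seed* if it is not refuted by running unit propagation and then solving the binary clauses. We show that SAT is NP-hard on the lifts of any one seed, that is, on the formulas obtained by taking copies of it and permuting corresponding literals among the copies (Theorem 5.1). Every unsatisfiable formula whose clauses have at least three literals is a seed. Thus the behavior of 3-regular SAT has nothing to do with regularity.

It remains to tell which case a given formula belongs to. We prove that no algorithm can do this (Theorem 7.1). From a Turing machine we construct a type that is NP-complete if the machine halts and contains only satisfiable formulas otherwise. In the language of the WL test, it is undecidable whether some disjoint union of copies of a given formula is indistinguishable from an unsatisfiable formula.

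## 2 Preliminaries

**Formulas.** A formula is a set of nonempty clauses, none of which contains a variable twice. A *slot* is a position in a clause, and $\ell(e)$ is the literal in slot $e$. The size $|f|$ of a formula is its number of slots. Auxiliary formulas in our proofs may repeat a clause, or repeat a variable within a clause. For a set $A$ of literals, $\neg A$ is the set of their negations.

**Unit propagation.** Let $P(f)$ be the least set of literals that contains $\ell$ whenever some clause consists of $\ell$ and literals of $\neg P(f)$. Unit propagation *refutes* $f$ if $P(f)$ contains a complementary pair. Otherwise, the *residual* $f^\circ$ is obtained by deleting the clauses that meet $P(f)$ and then the slots that hold literals of $\neg P(f)$. It is equisatisfiable with $f$, and each of its clauses has at least two slots. We write $B(f)$ for the binary clauses of $f^\circ$.

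**Implication graphs.** A binary clause $\ell\vee\ell'$ gives the arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$. A set of binary clauses is unsatisfiable if and only if a strongly connected component of this graph contains complementary literals (Aspvall et al., 1979).

**The WL test.** The graph $\mathrm{LCN}(f)$ has a node for each clause and for both literals of each variable. One kind of edge joins clauses to their literals, and another joins complementary literals. WL starts with a uniform coloring and repeatedly refines the color of a node by the multiset of colors of its neighbors along each kind of edge. Two graphs are indistinguishable if every stable color occurs equally often in both.

A partition is *equitable* if, for each kind of edge, the number of neighbors that a node has in each class depends only on its own class. The stable coloring is equitable. Two graphs are indistinguishable if and only if they have equitable partitions with the same parameters and class sizes (Ramana et al., 1994).

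## 3 Types and lifts of SAT formulas

**Definition 3.1.** Two formulas have the same *type* if the stable WL color histograms of their LCNs are proportional. The set of formulas with the type of $f$ is $\mathcal T(f)$. For a type $\mathcal T$, the language $\mathrm{SAT}(\mathcal T)$ consists of its satisfiable members.

Equivalently, some number of disjoint copies of one formula is indistinguishable from some number of disjoint copies of the other. A GNN with mean or max readout is constant on a type. With any readout, it is constant on the members of a type that have a given size.

Within a fixed type, degrees are bounded and WL stabilizes after a bounded number of rounds. Hence the colors, and membership in the type, can be computed in logarithmic space.

**Definition 3.2.** An *$N$-lift* of $f$ has $N$ copies of each variable and each clause. For every slot $e$ of $f$, the $N$ copies of $\ell(e)$ are placed bijectively into the $N$ copies of $e$.

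The sets of copies form an equitable partition. So each copy has the color of its original, and every lift of $f$ belongs to $\mathcal T(f)$. A disjoint union of lifts is a lift, and exchanging the literals in two copies of the same slot turns a lift into a lift.

**Lemma 3.3.**

1. There is a set of colors such that, for every $g\in\mathcal T(f)$, the set $P(g)$ consists of the literals with these colors. In particular, if unit propagation refutes $f$, it refutes every formula in $\mathcal T(f)$.
2. If unit propagation does not refute $f$, then every lift of $f^\circ$ is the residual of a lift of $f$, and $f$ has a satisfiable 2-lift.

*Proof.* The color of a literal determines the colors of its negation, of its clauses, and of the other literals in those clauses. Part 1 follows by induction on the stages of propagation.

For part 2, extend a lift of $f^\circ$ by choosing arbitrary bijections at the deleted slots. By part 1, propagation removes exactly what was added. Finally, give each variable of $f^\circ$ one true copy and one false copy. For each clause, place the true copy of its first literal in its first copy, and the true copy of its second literal in its second copy. ∎

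So $\mathcal T(f)$ contains a satisfiable formula exactly when unit propagation does not refute $f$.

**Definition 3.4.** A formula $f$ is a *seed* if it is unsatisfiable, unit propagation does not refute it, and $B(f)$ is satisfiable.

## 4 Related work

**Expressivity for satisfiability.** Peltonen & Wattenhofer (2026) prove NP-completeness for the 3-regular type. They also construct formulas that differ in satisfiability and fool linearly many levels of the WL hierarchy. Butti & Dalmau (2021) characterize the constraint languages whose satisfiability problem is WL-invariant, and they relate WL-equivalence to linear programming relaxations. Building a satisfiable lift from a fractional solution, as in Lemmas 3.3 and A.1, is an instance of their construction. Neither paper classifies the complexity of the equivalence classes themselves.

**Complexity jumps.** Tovey (1984) showed that 3-SAT passes from trivial to NP-complete between three and four occurrences per variable. Kratochvíl et al. (1993) proved that, for $k\ge3$, the class of $k$-CNF formulas with at most $s$ occurrences per variable is NP-complete as soon as it has an unsatisfiable member. Zhang et al. (2024, Lemma 4) extended this to separate bounds on positive and negative occurrences. Darmann & Döcker (2021) treat monotone variants.

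These classes are closed under lifts, so Theorem 5.1 gives the jump for each of them. We borrow from Kratochvíl et al. the use of a minimally unsatisfiable formula to force a literal. Their reduction may put a fresh variable into any clause, whereas in a lift every literal is confined to copies of its original slots.

**Computability.** Gebauer et al. (2016) and Zhang et al. (2024) record that the occurrence threshold of Kratochvíl et al. is not known to be computable. Hoory & Szeider (2005) proved that it becomes computable when restricted to minimally unsatisfiable formulas of deficiency one. We do not settle that question. Theorem 7.1 shows that its analogue for colored occurrence conditions has a negative answer.

Undecidability results for local conditions commonly prescribe short cycles, such as the squares of a grid (Naor & Stockmeyer, 1995). A type cannot prescribe any cycle, and this is the main obstacle in our proof. We lay out a computation on a binary tree, an idea that Robinson (1978) used for hyperbolic tilings.

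## 5 NP-complete types

We begin with a small seed:

$$f=(x_1\vee x_2\vee x_3)\wedge\bigwedge_{i=1}^3(\neg x_i\vee y_i)\wedge(\neg x_i\vee\neg y_i).$$

Here $y_i$ forbids $x_i$. In a lift, a copy of $y_i$ may instead forbid two different copies of $x_i$ from being true together. The copies of each $x_i$ are thereby arranged in cycles. Satisfying the lift means choosing one variable from each ternary clause so that no two chosen variables are adjacent on a cycle. This problem is NP-hard, as is the corresponding problem for every seed.

**Theorem 5.1.** Let $f$ be a seed. There is a polynomial-time algorithm that transforms any 3-SAT formula $\varphi$ into an equisatisfiable lift of $f$ of size $O(|\varphi|)$. In particular, $\mathrm{SAT}(\mathcal T(f))$ is NP-complete.

The proof, in Appendix A, has two parts. First, we merge the literals that $B(f)$ makes equivalent and pass to a minimally unsatisfiable subformula $u$. By exchanging literals with auxiliary lifts, we can simulate the deletion of any clause or slot from a lift of $u$. Second, minimality implies that a chain of implications can be routed from any slot of $u$ to any other. We use such chains to connect a literal that has two occurrences to a clause that has three slots.

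**Corollary 5.2.** Let $\mathcal F$ be a family of formulas that is closed under lifts. Then SAT is NP-hard on $\mathcal F$, or it is solved on $\mathcal F$ by unit propagation followed by a 2-SAT algorithm on the binary clauses.

*Proof.* If $\mathcal F$ contains a seed, apply Theorem 5.1. Otherwise this procedure refutes every unsatisfiable member of $\mathcal F$. ∎

**Implications for GNNs.** The unsatisfiable parity formulas of Peltonen & Wattenhofer (2026) have no unit clauses, and their binary clauses are satisfiable. They are therefore seeds. Although Gaussian elimination solves them, WL places them in an NP-complete type. More generally, suppose that a family is recognized by a GNN with mean or max readout. It is then closed under lifts. Unless P = NP, it can be tractable only if the elementary procedure of Corollary 5.2 solves it.

## 6 Tractable types

On a type without seeds, SAT reduces to 2-SAT, which is NL-complete in general. Fixing the type makes it easier, because directed reachability along a cycle of colors becomes symmetric.

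**Theorem 6.1.** If a type $\mathcal T$ contains satisfiable and unsatisfiable formulas but no seed, then $\mathrm{SAT}(\mathcal T)$ is L-complete under first-order reductions.

The proof is in Appendix B. We can now state the classification.

**Theorem 6.2.** Every type $\mathcal T$ falls into exactly one of the following cases.

1. All formulas in $\mathcal T$ are satisfiable, or all are refuted by unit propagation.
2. $\mathcal T$ contains satisfiable and unsatisfiable formulas but no seed, and $\mathrm{SAT}(\mathcal T)$ is L-complete.
3. $\mathcal T$ contains a seed, and $\mathrm{SAT}(\mathcal T)$ is NP-complete.

*Proof.* By Lemma 3.3, a type outside case 1 has both satisfiable and unsatisfiable members. Apply Theorem 5.1 or Theorem 6.1. ∎

The $k$-regular formulas for $k=1,2,3$ are examples of the three cases, in this order.

## 7 Undecidability of the classification

If WL gives all literals of $f$ different colors, then $\mathcal T(f)$ consists of the lifts of $f$. A satisfying assignment of $f$ can be copied to each of them, so $f$ itself tells us whether the whole type is satisfiable. Once literals may share a color, no algorithm can tell.

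**Theorem 7.1.** From a Turing machine one can compute a formula $f$ with the following properties. If the machine halts on the empty input, then $\mathcal T(f)$ contains a seed. Otherwise, every formula in $\mathcal T(f)$ is satisfiable.

The intended unsatisfiable formula spells out a halting computation along a path of variables. Each variable on the path forces the next one unless an *exit* is taken, and all exits are blocked when the formula is wired as intended. An arbitrary member of the type may be wired quite differently. We show that the first deviation along a path always leaves an exit available.

Different paths can still obstruct each other, and their lengths are unbounded. However, the part of a path before its first deviation is wired so rigidly that it causes no lasting conflicts. Each path then obstructs only boundedly many others, and an independent transversal gives a satisfying assignment. The details are in Appendix C.

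**Corollary 7.2.** For every computable function $\psi$, there is a formula $f$ such that $\mathrm{SAT}(\mathcal T(f))$ is NP-complete and every formula in $\mathcal T(f)$ of size at most $\psi(|f|)$ is satisfiable.

*Proof.* Otherwise, exhaustive search up to size $\psi(|f|)$ would separate the two cases of Theorem 7.1 and decide the halting problem. ∎

Thus a GNN that answers "satisfiable" throughout a type can be correct on all instances up to an enormous size, although the type is NP-complete.

## 8 Conclusions and future work

The part of SAT that is hidden from a message passing GNN has one of three complexities. A single seed makes it NP-complete, and the existence of a seed is undecidable.

Our undecidable family uses an unbounded number of colors. It would be interesting to know what happens for a fixed number, which is closer to the classical occurrence threshold. We have also classified types only by computational complexity. We do not know for which types a fixed level of the WL hierarchy determines satisfiability.

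## A Lifts of a seed (proof of Theorem 5.1)

Fix a seed $f$. In this appendix, a *component* is a strongly connected component of the implication graph of $B(f)$. A binary clause $\ell\vee\ell'$ of $f^\circ$ is *tight* if $\ell$ and $\neg\ell'$ lie in the same component. All other clauses of $f^\circ$ are *loose*.

### A.1 Deleting clauses and slots

**Lemma A.1.** For every loose clause $c$, there is a 6-lift of $f^\circ$ with a satisfying assignment under which some copy of $c$ has two true literals.

*Proof.* If $c$ has at least three slots, let $A=\varnothing$. If $c=\ell\vee\ell'$, choose a solution of $B(f)$, assume by symmetry that it makes $\ell$ true, and let $A$ consist of the literals reachable from $\ell$, including $\ell$. These are all true in that solution, so $A$ contains no complementary pair. Since $c$ is loose and $\neg\ell'\to\ell$ is an arc, $\neg\ell'\notin A$.

Give each variable six copies, and assign values so that each literal of $A$ has four true copies, each literal of $\neg A$ has two, and every other literal has three. The literals of any clause then have at least six true copies in total. For clauses with three or more slots this is immediate. For a binary clause, if one literal is in $\neg A$, the other is in $A$. For $c$ the total is at least seven.

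For each clause, deal the true copies of its literals cyclically to its six copies, one slot after another, and fill the remaining positions with false copies. Every clause copy receives a true literal, and some copy of $c$ receives two. ∎

Since $B(f)$ is satisfiable, the components come in pairs $C,\neg C$ with $C\neq\neg C$. The tight clauses hold exactly when the assignment is constant on each component. Let $f^*$ consist of the loose clauses, with each pair of components replaced by the two literals of a single variable. We keep all slots, even if literals now repeat.

The formula $f^*$ is unsatisfiable, but its clauses with two slots are simultaneously satisfiable. Fix a minimally unsatisfiable subformula $u\subseteq f^*$. All its clauses have at least two slots, and some clause $c_0$ has at least three.

A *fragment* consists of any number of copies of variables and clauses of $u$. Each copy of a slot $e$ is empty or holds a copy of $\ell(e)$, and no literal is used in two copies of the same slot. Empty slots count as false.

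**Lemma A.2.** Every fragment can be transformed in polynomial time into an equisatisfiable lift of $f$, whose size is linear in the number of variables and clauses of the fragment.

*Proof.* We proceed in four steps.

*Filling slots.* For each empty copy of a slot $e$ of a clause $c$, add a fresh copy of $u-c$ and place its copy of $\ell(e)$ in the empty slot. The formula $u-c$ is satisfiable, and each of its solutions falsifies all literals of $c$. So we obtain an equisatisfiable fragment without empty slots.

*Completing.* Add variables until all variables of $f^*$ have the same number of copies. Then add clause copies, called *dummies*, that use up the remaining literal copies for each slot. This gives a lift of $f^*$.

*Expanding.* Replace each variable by a private copy of the corresponding pair of components, together with their tight clauses. In each slot, use the literal of this copy that the slot held in $f^\circ$. The result is a lift $g$ of $f^\circ$. Without its dummies, $g$ is equisatisfiable with the fragment.

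*Satisfying the dummies.* Each dummy $d$ is a copy of a loose clause. Add a fresh copy of the lift from Lemma A.1, and let $d'$ be the copy of this clause that has two true literals. Exchange one of them with the literal in the corresponding slot of $d$. The assignment from Lemma A.1 now satisfies $d$, $d'$ and all other new clauses, whatever the values of the old variables.

We have constructed an equisatisfiable lift of $f^\circ$, which Lemma 3.3 extends to a lift of $f$. Each step increases the size by at most a constant factor. ∎

### A.2 Routing implications

Define a directed graph on the slots of $u$. There is an arc $e\to e''$ if another slot $e'$ in the clause of $e$ has $\ell(e')=\neg\ell(e'')$.

**Lemma A.3.** This graph is strongly connected. Moreover, some literal occupies two slots of $u$, and its negation also occurs in $u$.

*Proof.* An *autarky* is a set $A$ of literals, without complementary pairs, such that every clause meeting $\neg A$ also meets $A$. By minimality, $u$ has no nonempty autarky on its variables: we could make $A$ true and satisfy the untouched clauses separately. In particular, both literals of every variable occur.

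Fix a slot $e$, and let $\Lambda$ be the set of literals in slots reachable from $e$ in at least one step. Then $\Lambda\neq\varnothing$, and every slot holding a literal of $\Lambda$ is reachable. It follows that

$$\text{if one slot of a clause holds a literal of }\Lambda\text{, all its other slots hold literals of }\neg\Lambda.\tag{$*$}$$

Let $A=\neg\Lambda\setminus\Lambda$. This set is disjoint from $\neg A=\Lambda\setminus\neg\Lambda$. Suppose that a clause contains $\ell\in\neg A$, and let $\ell'$ be the literal in another of its slots. By $(*)$, $\ell'\in\neg\Lambda$. If also $\ell'\in\Lambda$, then $(*)$ would give $\ell\in\neg\Lambda$, which is false. Hence $\ell'\in A$. So $A$ is an autarky and must be empty, which means that $\Lambda=\neg\Lambda$.

By $(*)$, each clause now has all or none of its literals in $\Lambda$. A minimally unsatisfiable formula cannot split into two nonempty parts on disjoint variables. Therefore $\Lambda$ contains every literal, and every slot is reachable from $e$.

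Finally, suppose that each literal occupies only one slot. Any $j$ clauses have at least $2j$ slots, so they involve at least $j$ variables. By Hall's theorem, each clause can be satisfied by a variable of its own, a contradiction. ∎

*Proof of Theorem 5.1.* We may assume that the clauses of $\varphi$ have at most three literals, and that each variable occurs at most twice positively and at most once negatively. To arrange this with linear overhead, give each occurrence its own variable, link the occurrences of each original variable by a cycle of implications, and change signs where needed (Tovey, 1984).

By Lemma A.3, there is a literal $z$ in two slots $e_1,e_2$ of $u$, with $\neg z$ in a slot $e_3$. Regard each variable of $\varphi$ as a fresh copy of $z$. Assign its positive occurrences to $e_1,e_2$ and its negative occurrence to $e_3$. For each clause of $\varphi$, create a copy of $c_0$ and choose distinct target slots in it for the literals of the clause.

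Consider an occurrence of a literal $p_0$. Choose a path $e^0\to\dots\to e^t$ of bounded length from its assigned slot to its target slot. For $1\le i\le t$, take a fresh copy $p_i$ of $\ell(e^i)$ and add the clause $p_{i-1}\vee\neg p_i$. By the definition of the arcs, this is a copy of the clause of $e^{i-1}$ in which two slots are filled. Put $p_t$ into the target slot.

The result is a fragment. Each chain of new clauses says that $p_t\to\dots\to p_0$, so the fragment is equisatisfiable with $\varphi$. Lemma A.2 completes the reduction. Membership of $\mathrm{SAT}(\mathcal T(f))$ in NP is clear. ∎

## B Types without seeds (proof of Theorem 6.1)

Since $\mathcal T$ has a satisfiable member, unit propagation refutes none of its members. Since it has no seed, $g\in\mathcal T$ is satisfiable if and only if $B(g)$ is.

**Membership in L.** Consider the implication graph of $B(g)$, with arcs counted with multiplicity. By Lemma 3.3, the numbers of arcs that a literal sends to and receives from each color class depend only on its color. Contracting the color classes gives a directed graph that depends only on $\mathcal T$. Call an arc *cyclic* if its image lies on a directed cycle of this quotient, where loops count as cycles.

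Every arc on a directed cycle of literals is cyclic. Conversely, take a directed cycle $C_1\to\dots\to C_k\to C_1$ of color classes. For each $j$, spread a total weight of one evenly over the arcs from $C_j$ to the next class. Each literal of $C_j$ sends and receives weight $1/|C_j|$. The weights form a circulation, so every arc of positive weight lies on a directed cycle of literals.

Hence the strongly connected components are the connected components of the cyclic arcs, with directions ignored. This undirected graph can be constructed in logarithmic space. Undirected connectivity is in L (Reingold, 2008), so we can test in L whether a component contains complementary literals.

**Hardness.** Fix an unsatisfiable $f\in\mathcal T$ and a satisfiable 2-lift of it. Let $Z$ be the set of slots at which this lift exchanges the two copies. For a permutation $\pi$ of $\{1,\dots,N\}$, let $f_\pi$ be the $N$-lift that uses $\pi$ at the slots in $Z$ and the identity elsewhere. We claim that $f_\pi$ is satisfiable if and only if all cycles of $\pi$ have even length.

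If they do, color each cycle alternately with 1 and 2, and copy the solution of the 2-lift according to the colors. If some cycle is odd, the copies indexed by it form a lift with an odd number of copies. In a solution of this lift, the number of true copies of a literal cannot decrease along an arc of the implication graph of $B(f)$. Since $B(f)$ is unsatisfiable, some $x$ and $\neg x$ lie in one strongly connected component. They would have equally many true copies, which is impossible.

Deciding whether a vertex $a$ precedes a vertex $b\ne a$ on a directed path is L-complete under first-order reductions (Etessami, 1997). Append a new last vertex $z$, and close the path into a cyclic permutation $\rho$. Redirect $a$ to $\rho(b)$, $b$ to $\rho(z)$, and $z$ to $\rho(a)$. If $a$ precedes $b$, the result is a single cycle. Otherwise $a$, $b$ and $z$ lie on three different cycles. Subdivide the arcs leaving $a$ and $b$ twice, and all other arcs once. The resulting permutation has only even cycles exactly when $a$ precedes $b$. All these constructions are first-order. ∎

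## C Undecidability (proof of Theorem 7.1)

### C.1 Two preparations

**Lemma C.1.** From a Turing machine one can compute an odd integer $m$, distinct letters $\mathsf{start},\mathsf{halt}\in\mathbb Z_m$, and a function $F:\mathbb Z_m^2\to\mathbb Z_m\setminus\{\mathsf{start}\}$ with the following property. The sequence

$$a_0=\mathsf{start},\qquad a_i=F\big(a_{i-1},\,a_{\lfloor (i-1)/2\rfloor}\big)$$

is eventually equal to $\mathsf{halt}$ if the machine halts on the empty input, and never contains $\mathsf{halt}$ otherwise.

*Proof.* View the machine as a cellular automaton of radius one with a quiescent blank state $\square$, started with one nonblank cell. Split each step into two: first store pairs of adjacent states, identifying $(\square,\square)$ with $\square$, and then combine adjacent pairs. This gives a simulation of the form $c_{t+1}(j)=\delta(c_t(j-1),c_t(j))$, in which $c_t(j)=\square$ unless $0\le j\le t$.

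Number the nodes of the infinite binary tree level by level, so that the parent of $i$ is $\lfloor(i-1)/2\rfloor$. Store $c_t(j)$ at the node reached by $j$ right steps followed by $t-j$ left steps. The letter $a_i$ records the parity of $i$, whether $i$ is rightmost in its level, the state stored at $i$ if there is one, and a *carry*. The carry is the state stored at the parent if there is one, and the carry of $i-1$ otherwise. The root has the special letter $\mathsf{start}$.

If $i$ is the left child of a node storing $y$, it stores $\delta(x,y)$. Here $x=\square$ if $i-1$ is rightmost in its level, and otherwise $x$ is the carry of $i-1$. The right child of a rightmost node storing $y$ is rightmost and stores $\delta(y,\square)$. Other nodes store nothing. So $a_i$ is determined by $a_{i-1}$ and the letter of the parent. Let $F$ output $\mathsf{halt}$ when a halting state is produced or its first argument is $\mathsf{halt}$, and pad the alphabet to odd size. ∎

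A *template* consists of a formula $f_0$, whose variables are called *sorts*, and a set of *groups* $(\ell,k)$, where $\ell$ is a literal of $f_0$ and $k\geq2$. An *instance* is a lift of $f_0$ together with, for each group $(\ell,k)$, a partition of the copies of $\ell$ into clauses of size $k$.

Suppose that we specify only some clauses of an instance, using no variable twice for the same clause or group of the template. We can always complete this to an instance by adding variables and clauses.

**Lemma C.2.** From a template one can compute a formula $f$ such that $\mathcal T(f)$ has an unsatisfiable member if and only if the template has an unsatisfiable instance. Up to renaming literals, every member of $\mathcal T(f)$ is an instance with some additional ternary clauses.

*Proof.* Add clauses $\ell\vee z\vee z'$ to $f_0$, each with fresh $z,z'$, until the original literals have pairwise different numbers of occurrences in instances, all at least two. These *tags* do not affect satisfiability. Let $f$ be any instance of the enlarged template. All such instances have the same type, since the sets of copies form equitable partitions with the same parameters and proportional class sizes.

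Conversely, let $g\in\mathcal T(f)$. A literal of $g$ with at least two occurrences is assigned a sort and a sign by its number of occurrences. Its color guarantees that its negation gets the same sort and the opposite sign. Its color also guarantees that it lies in the same number of clauses of each composition as in $f$, where a *composition* is a multiset of signed sorts. Different clauses and groups of the template have different compositions, and all sorts have equally many variables by proportionality. So $g$ is an instance with tags, and each tag contains a pure literal. ∎

### C.2 The construction

Fix the recurrence from Lemma C.1. We check it with three heads $h\in\{1,2,3\}$. Their positions at time $i$ are

$$k(0)=(0,0,0),\qquad k(i)=\big(i,\ i-1,\ \lfloor(i-1)/2\rfloor\big)\quad(i\ge1).$$

**Path sorts.** The sorts $S$, $Y_1$ and $Y_0$ represent time zero, odd times and positive even times. They have *parities* $0$, $1$ and $0$. Put $S^+=Y_0^+=Y_1$ and $Y_1^+=Y_0$. The head movement $k(i+1)-k(i)$ depends only on the sort of time $i$, and equals

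$$\epsilon(S)=(1,0,0),\qquad \epsilon(Y_1)=(1,1,0),\qquad\epsilon(Y_0)=(1,1,1).$$

**Arcs.** The *root sorts* are a sort $D_X$ for each path sort $X$, and a sort $K$. There are further sorts $W$ (memory cells), $U$, $T_{b,h}$ for $b\in\{0,1\}$, and $Q_0,\dots,Q_3$. We connect them by the following arcs, where arcs leaving different sorts are different even if they share a name.

- There are three arcs $p_1,p_2,p_3$ from each $D_{Y_b}$ to $W$, and one arc $p$ from each of $D_S$ and $K$ to $W$. At $D_S$, the symbol $p_h$ means $p$.
- There are two arcs $\gamma_0,\gamma_1:W\to U$, and an arc $t_{b,h}:U\to T_{b,h}$ for each $b,h$.
- There is a *bundle* from $W$ to $Q_0$, and a bundle from each $D_{Y_b}$ to each $Q_h$, $h\in\{1,2,3\}$. A bundle consists of $m$ parallel arcs indexed by $\mathbb Z_m$.

**Tests.** A *test* is a set of arcs attached to a root sort. To *read $a$* at a bundle means to include its arcs $a$ and $a+1$. The tests are as follows.

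| Root | Test | Arcs |
|---|---|---|
| $D_X$, with $X$ of parity $b$ | forward, for each $h$ | $p_h,\ \gamma_{\epsilon_h(X)},\ t_{b,h}$ |
| $D_{Y_b}$ | backward, for each $h$ | $p_h,\ \gamma_0,\ t_{1-b,h}$ |
| $K$ | blocking | $p,\ \gamma_1,\ t_{1,1}$ |
| $D_S$ | label, for $a\ne\mathsf{start}$ | $p$; read $a$ at $W$ |
| $K$ | label, for $a\ne\mathsf{halt}$ | $p$; read $a$ at $W$ |
| $D_{Y_b}$ | label, for each $h$ and $a\ne a'$ | read $a$ at its bundle $h$; $p_h$; read $a'$ at $W$ |
| $D_{Y_b}$ | label, for $a\ne F(a',a'')$ | read $a,a',a''$ at its bundles $1,2,3$ |

**Clauses.** Add a sort $R_r$ for every test $r$ and a sort $O_e$ for every arc $e$. The formula $f_0$ has the following clauses.

- **(I1)** $\neg X\vee X^+\vee D_X$, for each path sort $X$.
- **(I2)** $\neg D\vee\bigvee_r R_r$, for each root sort $D$, where $r$ ranges over its tests.
- **(I3)** $\neg A\vee A'\vee O_e$, for each arc $e:A\to A'$.
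- **(N1)** $\neg R_r\vee\neg O_e$, for each test $r$ and each $e\in r$.
- **(N2)** $\neg X\vee\neg T_{b,h}$, for each path sort $X$ of parity $b$ and each $h$.

Let $\Delta=2(|f_0|+1)^{11}$ and $M=2\Delta$. The groups are:

- **(N3)** $(\neg Q_j,2)$, for $0\le j\le3$.
- **(P)** $(S,M)$ and $(K,M)$.

We call (I1)–(I3) *implications* and (N1)–(N3) *conflicts*. The two variables of an (N3) clause are *partners*.

In an instance, (I3) turns each arc into a bijection between the variables of two sorts, which we denote by the same symbol. For a path variable $v$, its (I1) clause gives a successor $v^+$ and a root $d(v)$. We write $p_h(v)$ for $p_h(d(v))$, and speak of the tests at $d(v)$ as tests at $v$. Let $\mathrm{fw}_h(v)$ and $\mathrm{bw}_h(v)$ be the variables at which its forward and backward tests end. The *guard* $\mathrm{gd}_h(v)$ is the other variable in its $h$-th (N2) clause. All these maps are injective on each sort.

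### C.3 The halting case

**Lemma C.3.** If the sequence is eventually $\mathsf{halt}$, some instance is unsatisfiable.

*Proof.* Choose a set $I$ of $M$ odd indices $i$ with $a_i=\mathsf{halt}$, and let $n=\max I$. We specify part of an instance, called a *track*.

Take path variables $v_0,\dots,v_n$ of the appropriate sorts. For $i<n$, set $v_i^+=v_{i+1}$ and give $v_i$ a root $d_i$. Take variables $w_0,\dots,w_n$ of sort $W$ and $u_0,\dots,u_{n+1}$ of sort $U$, and give each $u_j$ its own variables $t_{b,h}(u_j)$. Set

$$\gamma_0(w_j)=u_j,\quad\gamma_1(w_j)=u_{j+1},\quad p_h(d_i)=w_{k_h(i)},\quad \mathrm{gd}_h(v_i)=t_{i\bmod 2,\,h}\big(u_{k_h(i+1)}\big).$$

These maps are injective on each sort, because $k_h$ is injective on odd times and on positive even times. For each $i\in I$, add a variable of sort $K$ whose arc $p$ leads to $w_i$. Put these $M$ variables into one (P) clause.

To make a bundle *carry* a letter $a$, give it a private pair of partners and send its arcs $a+1,a+2,\dots,a+m$ to them alternately. Reading any letter other than $a$ then reaches both partners. Let the bundle of $w_j$ carry $a_j$, and for $i\ge1$ let bundle $h$ of $d_i$ carry $a_{k_h(i)}$.

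Use fresh variables of sorts $R_r$ and $O_e$ in all (I2) and (I3) clauses. For each root, each of its tests $r$ and each $e\in r$, add the (N1) clause that joins the root's copy of $R_r$ to the copy of $O_e$ met when following $r$ from that root. By injectivity, no variable is used twice for the same template clause.

Consider a solution of the track. A true root makes one of its variables $R_r$ true. By (N1) and (I3), every variable reached along $r$ is then true. Each label test reads some letter that the bundle does not carry, so by (N3), $r$ is not a label test.

Some variable of sort $K$ is true. It must use the blocking test, which ends at $\mathrm{gd}_1(v_i)$ for some $i\in I$. Hence this $v_i$ is false.

On the other hand, suppose that $v_0,\dots,v_i$ are true and $i<n$. The forward tests at $d_i$ end at guards of $v_i$, and its backward tests end at guards of $v_{i-1}$. These guards are false, so $d_i$ is false, and (I1) makes $v_{i+1}$ true.

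It follows that $v_0$ is false in every solution. Take $M$ disjoint tracks, put their first variables into one (P) clause, and complete the result to an instance. ∎

### C.4 The non-halting case

We use the following theorem.

**Theorem C.4 (Haxell, 2001).** If the vertices of a graph of maximum degree at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex from each class.

**Lemma C.5.** If the sequence never contains $\mathsf{halt}$, every instance is satisfiable.

*Proof.* Fix an instance. We call the variables of sorts $S$ and $K$ *sources*. We construct a set of variables for each source, called its *run*, and then combine runs into an assignment.

**Labels.** A bundle leads from a given variable to variables $q_a$, $a\in\mathbb Z_m$. If $q_a$ and $q_{a+1}$ were partners for every $a$, this cyclic sequence would alternate between two variables. That is impossible, as $m$ is odd. Fix an $a$ for which they are not partners, and call it the *label* of the bundle at that variable. Write $\lambda(w)$ for the label at a variable $w$ of sort $W$. A label test *applies* at a root if every letter it reads is the label of the bundle concerned.

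**Traces.** The *trace* of a test $r$ at a root $d$ contains $d$, its copy of $R_r$, and all variables reached from $d$ along $r$. For each of these variables and each arc $e\notin r$ leaving its sort, it also contains the copy of $O_e$ in the corresponding (I3) clause.

Setting exactly the trace to true satisfies all implications. It satisfies (N1), since the trace contains no copy of $O_e$ with $e\in r$. It satisfies (N3) if $r$ is not a label test. It also satisfies (N3) if $r$ is a label test that applies, because the bundles read by one test lead to different sorts. The only variable of a sort $T_{b,h}$ that a trace can contain is the end of a forward, backward or blocking test.

**Good variables.** A path variable $v$ is *good* if no label test applies at it and

$$\mathrm{fw}_h(v)=\mathrm{gd}_h(v)=\mathrm{bw}_h(v^+)\qquad(h=1,2,3).$$

Let $\sigma=\gamma_0^{-1}\gamma_1$, a permutation of the variables of sort $W$. If $v$ is good and has sort $X$, then $p_h(v^+)=\sigma^{\epsilon_h(X)}(p_h(v))$.

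For a source $s$ of sort $S$, put $v_0=s$, $v_{i+1}=v_i^+$ and $w_j=\sigma^j(p(s))$. We write $v_i(s)$ and $w_j(s)$ when the source matters. If $v_0,\dots,v_{i-1}$ are good, induction gives

$$p_h(v_i)=w_{k_h(i)},\qquad \mathrm{fw}_h(v_i)=t_{i\bmod2,\,h}\,\gamma_0\big(w_{k_h(i+1)}\big).\tag{1}$$

If, in addition, no label test applies at $v_i$, then

$$\lambda(w_j)=a_j\qquad(0\le j\le i).\tag{2}$$

Indeed, $\lambda(w_0)=\mathsf{start}$ because no label test applies at $s$. For $j\ge1$, the three labels at $d(v_j)$ agree with those under the three heads, and they obey $F$.

Since $\sigma$ permutes a finite set, $w_j=w_0$ for some $j\ge1$, whereas $a_j\ne\mathsf{start}$. Hence there is a first index $\tau=\tau(s)$ for which $v_\tau$ is not good.

*Claim 1. The variables $v_i(s)$, over all $s$ and all $0\le i\le\tau(s)$, are pairwise distinct.*

Only those with $i=0$ have sort $S$. So suppose that $v_i(s)=v_j(s')$ with $1\le i\le j$. By (1) for the first head, $w_0(s)=w_{j-i}(s')$. Since $j-i<\tau(s')$, equation (2) gives $a_{j-i}=\mathsf{start}$, so $i=j$. Then $p(s)=p(s')$, and $s=s'$.

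*Claim 2. Let $i$ be even with $2\le i\le\tau(s)$, and let $s'$ have sort $S$. If no label test applies at $v_i(s)$ or at $s'$, then $\mathrm{fw}_h(v_i(s))\ne\mathrm{fw}_h(s')$.*

Otherwise (1) gives $w_0(s')=w_j(s)$ for $j=k_h(i+1)-k_h(1)$. This $j$ equals $i$ or $i/2$. By (2), $a_j=\mathsf{start}$, a contradiction.

**Runs.** The run of a source $s$ of sort $S$ consists of $v_0,\dots,v_\tau$ and an *exit*, chosen by the first rule that fits.

- **(a)** If a label test applies at $v_\tau$, the exit is its trace.
- **(b)** If $\mathrm{fw}_h(v_\tau)\neq\mathrm{gd}_h(v_\tau)$ for some $h$, the exit is the trace of this forward test.
- **(c)** If $\tau\ge1$ and $v_{\tau+1}=v_1$, the exit is empty.
- **(d)** Otherwise, choose $h$ with $\mathrm{bw}_h(v_{\tau+1})\ne\mathrm{gd}_h(v_\tau)$. The exit consists of $v_{\tau+1}$ and the trace of this backward test.

The variables $v_1,\dots,v_{\tau-1}$ are the *inner* variables of the run. Its *rim* consists of $v_0$, $v_\tau$ and the exit.

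For a source $s$ of sort $K$, the run is the trace of the blocking test if $\lambda(p(s))=\mathsf{halt}$, and otherwise the trace of the label test that applies. Its rim is the whole run.

In all cases, setting exactly one run to true satisfies every implication. We next examine conflicts.

*Claim 3. Let $v=v_i(s)$ be inner. If $\mathrm{gd}_h(v)$ lies in the run of a source $s'$, then $s'$ has sort $S$, $\tau(s')=0$ and $(s')^+=v^+$.*

We have $\mathrm{gd}_h(v)=\mathrm{fw}_h(v)=\mathrm{bw}_h(v^+)$. If this variable is the end of a blocking test, then $h=1$ and $p(s')=w_i(s)$. Thus $a_i=\mathsf{halt}$ by (2), contrary to our assumption.

So $s'$ has sort $S$. Let $v'=v_{\tau(s')}(s')$. Then $v'$ has the same parity as $v$, and either rule (b) gives $\mathrm{fw}_h(v')=\mathrm{fw}_h(v)$, or rule (d) gives $\mathrm{bw}_h((v')^+)=\mathrm{bw}_h(v^+)$. If $v'$ and $v$ had the same sort, injectivity would give $v'=v$. But $v$ is good and $v'$ is not. Hence $v'=s'$ and $i$ is even. Claim 2 excludes rule (b), and rule (d) gives $(s')^+=v^+$.

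*Claim 4. No run contains both variables of a conflict.*

We checked (N1) and (N3) for traces. Suppose that a run contains a path variable and one of its guards, so its exit follows rule (b) or (d). The path variable is not inner, by Claim 3. It is not $v_\tau$, by the choice of the exit. It is not $v_{\tau+1}$, which has the wrong parity.

So it is $v_0$, and $\tau\geq2$ is even. Then $v_0$ is good, and the guard is $\mathrm{fw}_h(v_0)=\mathrm{bw}_h(v_1)$. Under rule (b), this contradicts Claim 2. Under rule (d), it gives $v_{\tau+1}=v_1$, so rule (c) would have been used.

**Combining runs.** Join two different sources if some conflict has one variable in each of their rims. We bound the degree of this graph.

Each variable shares an implication with at most $|f_0|$ others and lies in at most $|f_0|$ conflicts. Each variable of a rim is within five steps along implications of the source or of $v_\tau$. So a rim has at most $2(|f_0|+1)^5$ variables. By Claim 1, $v_\tau$ determines its source, so each variable lies in at most $(|f_0|+1)^5$ rims. The maximum degree is therefore at most $\Delta$.

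The (P) clauses partition the sources into classes of size $2\Delta$. By Theorem C.4, we can choose one source from each class so that no two are adjacent.

We make one adjustment. Suppose that a chosen source $s'$ of sort $S$ has $\tau(s')=0$, and that $(s')^+=v^+$ for an inner variable $v$ of a chosen run. Then we *shorten* the run of $s'$ to $\{s'\}$. Runs with inner variables are never shortened, so $v^+$ remains in a chosen run.

Set exactly the variables of the resulting chosen runs to true. The (P) clauses hold by the choice of sources. All implications hold, including the (I1) clause of a shortened source, whose successor is true.

Suppose that a conflict is violated. By Claim 4, its variables come from different runs. They do not both lie in the rims of these runs, since the sources are not adjacent. So one of them is an inner variable $v$, and the other is a guard of $v$. By Claim 3, the run containing that guard has been shortened and no longer contains it. This contradiction shows that the instance is satisfied. ∎

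*Proof of Theorem 7.1.* Apply Lemma C.1, construct the template of Appendix C.2, and let $f$ be the formula from Lemma C.2. If the machine does not halt, every member of $\mathcal T(f)$ is satisfiable by Lemma C.5. If it halts, $\mathcal T(f)$ has an unsatisfiable member by Lemma C.3. This formula has no unit clauses, and each of its binary clauses contains a negative literal. Its binary clauses are therefore satisfied by the all-false assignment, so it is a seed. ∎
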